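\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\J}{{\bf J}}
\newcommand{\y}{{\bf y}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Storage Capacity of the Tilinglike Learning Algorithm\\ with Convex Potentials and Uncorrelated Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The largest storage capacity that the Tilinglike Learning Algorithm can reach with convex potentials is determined rigorously, for a large number $k$ of hidden units. As in the calculation of Buhot and Gordon, the targets of each unit are taken independent of its Gaussian inputs; this is exact for non-overlapping receptive fields. The potentials are non-negative, penalize errors and obey a mild growth condition. The optimum is $(2e^2+o(1))\ln k$, against the $4.55\ln k$ predicted for the Adatron, and it is reached by clipping the Adatron gradient. If the two classes may have different convex potentials, the optimum is $(\frac12+o(1))\,k\ln\ln k/\ln k$, which is still sublinear. Replica symmetry is not assumed.
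\end{abstract}

\section{Introduction}

How many random patterns a network stores depends on the rule that trains it. A perceptron with $N$ inputs can store $\alpha N$ patterns up to $\alpha=2$~\cite{Cover,Gardner}, and a convex potential such as the Adatron~\cite{AnBi} reaches this limit. For a parity machine with $k$ hidden perceptrons, counting allows $\alpha$ up to about $k\log_2k$~\cite{MiDu}. The Tilinglike Learning Algorithm (TLA)~\cite{BiOp} builds such a machine one unit at a time, and its capacity is very sensitive to the potential that the units minimize.

Following West and Saad~\cite{WeSa}, Buhot and Gordon~\cite{BuGo,BuGo2} calculated this capacity by treating the successive targets as uncorrelated. For the non-convex potential that counts errors they found a capacity between $0.924\,k$ and $2.11\,k\ln k$. For the Adatron, with a stability tuned at each step, they found only $4.55\ln k$~\cite{BuGo2}. This leaves open whether a better convex potential could close the exponential gap.

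In this paper we optimize over convex potentials, in the same model of uncorrelated targets and under the mild conditions of section~\ref{sec.TLA}. The gap cannot be closed: the best capacity is asymptotic to $2e^2\ln k\simeq14.78\ln k$. Most of the loss comes from using the same potential for both classes. With a convex potential for each class, the best capacity is asymptotic to $k\ln\ln k/(2\ln k)$.

The weights are normalized, so a convex potential does not give a convex problem, and replica symmetry (RS) cannot be taken for granted~\cite{FrPa}. We also need the training error to an accuracy exponentially small in $\alpha$. The Wasserstein bound of Montanari and Zhou~\cite{MZ1}, valid for all weight vectors, gives only polynomial accuracy. Our main step is to show that three properties of the RS distribution of stabilities~\cite{GrGu} survive any amount of symmetry breaking. We do not use a formula for the free energy, such as those conjectured in~\cite{MZ2} or given for bounded potentials in~\cite{OAI}. Known limitations of convex losses on specially constructed distributions~\cite{LoSe,BLSS} do not apply to random patterns. For particular convex classifiers on imbalanced Gaussian data, the stabilities are studied in~\cite{LZZ}.

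Section~\ref{sec.TLA} defines the model. Section~\ref{sec.alpha} states the two capacities and proves the general result on stabilities. It is applied to the different potentials in section~\ref{sec.algo}, and section~\ref{sec.concl} concludes.

\section{The Tilinglike Learning Algorithm}
\label{sec.TLA}

There are $P$ patterns, with $P/N\to\alpha$, and independent unbiased targets $\tau^1_\mu=\pm1$. Pattern $\mu$ presents a standard Gaussian vector ${\bf x}^i_\mu\in\R^N$ to unit $i$, whose output is $\sigma^i_\mu={\rm sign}(\J\cdot{\bf x}^i_\mu+b)$. Given its targets $\tau_\mu=\tau^i_\mu$, the unit takes a global minimizer, over $|\J|=1$ and $b\in\R$, of the cost
\begin{equation}
\sum_{\mu=1}^PV_{\tau_\mu}(\lambda_\mu),\qquad
\lambda_\mu=\tau_\mu(\J\cdot{\bf x}^i_\mu+b).
\end{equation}
The $\lambda_\mu$ are the stabilities. The cost functions of~\cite{BuGo2} have $V_+=V_-$. The next targets are $\tau^{i+1}_\mu=\tau^i_\mu\sigma^i_\mu$. Their \emph{bias}, the fraction equal to $-1$, is the training error of the parity machine $\sigma^1\cdots\sigma^i$. The TLA stops when it vanishes.

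\emph{Throughout, the vectors ${\bf x}^i_\mu$ are independent of each other and of the initial targets.} Each unit thus sees targets that are independent of its inputs. This is exact when the receptive fields do not overlap. For shared inputs it is the approximation under which the capacities of~\cite{BuGo,BuGo2} were derived.

A potential $V:\R\to[0,\infty)$ is \emph{admissible} if it is convex, $V(-1)>V(0)$, and $\ln(1+V)$ is Lipschitz. Examples are $(\kappa-\lambda)_+^n$ with $\kappa\ge0$ and $n\ge1$ (the Adatron is $n=2$), and the logistic, exponential and least-squares potentials.

A \emph{strategy} consists of a finite list of admissible pairs $(V_+,V_-)$, and of a rule that selects a pair and a minimizer for each unit. The list may depend on $\alpha$ but not on $N$. The rule may look at everything except the inputs of later units. We always let $N\to\infty$ first, and ``w.h.p.'' means with probability tending to one in this limit.

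\section{Storage Capacity}
\label{sec.alpha}

Let $k_2(\alpha)$ be the least $k$ such that some strategy stops w.h.p.\ within $k$ units. Let $k_1(\alpha)$ be the same quantity under the restriction $V_+=V_-$. The capacities are $\alpha_j(k)=\sup\{\alpha:k_j(\alpha)\le k\}$.

\begin{theorem}\label{th1}
As $\alpha\to\infty$, $\ln k_1(\alpha)\sim\alpha/(2e^2)$. Hence $\alpha_1(k)\sim2e^2\ln k$. This is attained with one potential, depending only on $\alpha$, for all units but the last.
\end{theorem}

\begin{theorem}\label{th2}
As $\alpha\to\infty$, $k_2(\alpha)\sim2\alpha\ln\alpha/\ln\ln\alpha$. Hence $\alpha_2(k)\sim k\ln\ln k/(2\ln k)$.
\end{theorem}

Given the past, a unit has deterministic targets and fresh inputs. It is therefore enough to study one perceptron, with deterministic targets whose bias tends to $\eps$. By passing to subsequences, estimates valid for every $\eps$ in a compact set hold uniformly on it, up to an arbitrarily small slack. They then hold at once for finitely many units and potentials. Write $\bar\eps=\min(\eps,1-\eps)$ and $\y_\mu=\tau_\mu{\bf x}_\mu$, and let $Y$ be the standard Gaussian matrix with rows $\y_\mu$.

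A \emph{profile} is a number $b$ together with a law of $(\tau,\lambda)$. The profile of a perceptron consists of its $b$ and the empirical law of the $(\tau_\mu,\lambda_\mu)$. Let $g$ be a standard Gaussian variable independent of $\tau$, with density $\phi$ and distribution function $\Phi$. Matching quantiles, we represent any profile as
\[
z=\tau b+g,\qquad \lambda=T_\tau(z)=z+D_\tau(z),
\]
with $T_\pm$ non-decreasing. We call $D=D_\tau(z)$ the \emph{displacement}. The symbols $\Prob_\pm$ and $\E_\pm$ denote conditioning on $\tau=\pm1$.

\subsubsection*{Bounds valid for every perceptron}

The first lemma adapts standard facts; see~\cite{MZ1} for (a) and~\cite{Gardner} for (b).

\begin{lemma}\label{gordon}
(a) For every $\delta>0$, w.h.p.\ the profiles of all perceptrons satisfy $\alpha\E D^2\le1+\delta$.

(b) Let $\alpha$ be large and $\eps\le\eps_0:=1/(8\alpha\ln\alpha)$, with both classes present. Then w.h.p.\ the potential $(1-\lambda)_+^2$ has zero minimal cost, so that the TLA stops.
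\end{lemma}

\begin{proof}
We use Gordon's inequality~\cite{Go}. Let $X$ be a standard Gaussian matrix, let $\bf u,v$ range over compact sets of unit vectors and $\bf s$ over a compact set, and let $f$ be continuous. The probability that $\min_{\bf v,s}\max_{\bf u}[{\bf u}\cdot X{\bf v}+f({\bf u,v,s})]\le0$ is at most twice that of the same event with ${\bf u}\cdot X{\bf v}$ replaced by ${\bf u\cdot g+v\cdot g'}$, for independent standard Gaussian vectors $\bf g,g'$. Below we index these vectors by their dimension.

(a) The quantity $(\E D^2)^{1/2}$ is a Wasserstein distance. It does not depend on $b$, is a $P^{-1/2}$-Lipschitz function of $Y\J$, and tends to zero in probability at ${\bf g}_P$. Let $S\subset\R^P$ be the set where it is at least $\sqrt{(1+\delta)/\alpha}$. Then ${\rm dist}({\bf g}_P,S)>|{\bf g}_N|$ w.h.p. Take $X=Y$ and $f=-{\bf u\cdot s}$, and exhaust $S$ by compact sets.

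(b) Put $b=2\sqrt{\ln\alpha}$ and $c_\mu=1-\tau_\mu b$. W.h.p.,
\[
|({\bf c}-{\bf g}_P)_+|^2/N\le\alpha\eps_0\,[1+(1+b)^2]+\alpha\E(1-b-g)_+^2+o(1)<3/4 .
\]
Take $X=Y^T$, ${\bf v}\ge0$ and $f=-{\bf v\cdot c}$. Then w.h.p.\ $|Y^T{\bf v}|>{\bf v\cdot c}$ for all non-zero ${\bf v}\ge0$. The minimax theorem gives $|\J|\le1$ with $Y\J\ge{\bf c}$, that is, with all $\lambda_\mu\ge1$. Since both classes are present, $\J\ne0$, and we may divide $(\J,b)$ by $|\J|$.
\end{proof}

Chebyshev's inequality gives three consequences for any profile with $\alpha\E D^2\le2$. For every half-line $I$ and $s>0$,
\begin{equation}\label{cheb}
|\Prob_\tau(\lambda\in I)-\Prob_\tau(z\in I)|\le s+\E_\tau D^2/s^2 .
\end{equation}
Since $\Prob(z<0)$ and $\Prob(z>0)$ are at least $\bar\eps$,
\begin{equation}\label{crude}
\min\{\Prob(\lambda<0),\Prob(\lambda>0)\}\ge\bar\eps-3\alpha^{-1/3}.
\end{equation}
Finally, if the class $\tau$ has weight at least $200/\alpha$ and $\tau b\le0$, then
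\begin{equation}\label{err}
\Prob_\tau(\lambda\le-1)\ge\Phi(-2)-\E_\tau D^2\ge1/100 .
\end{equation}

\subsubsection*{Minimizers of convex potentials}

In the RS theory, $T_\tau(z)$ minimizes $\chi V_\tau(\lambda)+(\lambda-z)^2/2$ for some $\chi>0$. Properties (ii)--(iv) below are then immediate. We prove them without RS. Let $v_N$ be the minimal cost per pattern. We assume that, for some $c_0>0$,
\begin{equation}\label{frust}
v_N\ge\eps\inf V_-+(1-\eps)\inf V_++c_0\qquad\mbox{w.h.p.}
\end{equation}
By (\ref{err}) this holds for every admissible pair once $\alpha\bar\eps>200$.

\begin{proposition}\label{main}
Let $0<\eps<1$, let $V_\pm$ be admissible, and assume (\ref{frust}). Let $I$ be $(-\infty,0)$ or $(0,\infty)$. Suppose that, with a probability that does not tend to zero, some minimizer has at most $uP$ stabilities in $I$. Then there is a profile of bias $\eps$ with $\Prob(\lambda\in I)\le u$ and the following properties.
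\begin{enumerate}
\item[(i)] The law of $(\tau,\lambda-\tau b)$ is a weak limit, along a sequence $N\to\infty$, of expected empirical laws of $(\tau_\mu,\J\cdot\y_\mu)$ for data-dependent unit vectors $\J$. Moreover $\alpha\E D^2\le1$.
\item[(ii)] $D_+$ and $D_-$ are non-increasing. In particular $T_\pm$ are continuous.
\item[(iii)] $\E[\tau D]=0$.
\item[(iv)] If $V_+=V_-$, then $bD_+(z)\le bD_-(z)$ for all $z$.
\item[(v)] If $V_-(\lambda)=(M-\lambda)_+$, then $\Prob_-(\lambda<M)\,\sup D_-\le\E_-D$.
\item[(vi)] $\E V_\tau(\lambda)\le v'$ for every constant $v'$ such that $v_N\le v'$ w.h.p.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: positive temperature.}
Admissibility gives $V_\tau(\lambda)\ge c(-\lambda-1)$ with $c>0$. Apply this to the class with $\tau b\le0$. The cost per pattern is at least a constant times $(|b|-1-|\bar\y_\tau|)_+$, where $\bar\y_\tau$ is the mean of the $\y_\mu$ in that class. A fixed $\J$ with $b=0$ has a bounded cost per pattern. So there is a constant $K$ such that, w.h.p., $v_N\le K$ and all minimizers have $|b|\le K$.

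Fix a small $t>0$. Take a smooth $\psi$ with $0\le\psi\le{\bf1}_I$ and $|\psi'|\le t^{-1/2}$, equal to $1$ on $I\setminus[-2\sqrt t,2\sqrt t]$. Put $U_\tau=V_\tau+t\psi$ and $\beta=t^{-3}$, and define
\[
H_b(\J)=\sum_\mu U_{\tau_\mu}(\lambda_\mu),\qquad
Z(b)=\int e^{-\beta H_b}\,d\J,\qquad
f_N(b)=-\frac{\E\ln Z(b)}{\beta P},
\]
where $d\J$ is the uniform probability on the sphere. After enlarging $K$, the same bounds show that $f_N$ has a global minimizer $b_N\in[-K,K]$, whatever $t$.

By Jensen's inequality, adding a pattern lowers $\ln Z$ by at most $\beta$ times the mean of its potential under the Gibbs measure of the others. This quantity has a bounded second moment. The Efron--Stein inequality thus gives ${\rm Var}\ln Z(b)=O(N)$, for fixed $t$ and bounded $b$.

Let $(\J,b)$ be a minimizer as in the hypothesis, and put $s=t^2$. Choose $b'\in s\mathbb Z$ within $s$ of $b$, and draw $\J'=r\J+{\bf w}$, with ${\bf w}\perp\J$, uniformly from the cap $|\J'-\J|\le s$. The new stabilities are
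$\lambda'_\mu=r\lambda_\mu+(1-r)\tau_\mu b+{\bf w}\cdot\y_\mu+\tau_\mu(b'-b)$.
Convexity and the growth condition give
\[
1+V_{\tau_\mu}(\lambda'_\mu)\le\big[1+V_{\tau_\mu}(\lambda_\mu)+s^2V_{\tau_\mu}(\tau_\mu b)\big]\,e^{C(|{\bf w}\cdot\y_\mu|+s)} .
\]
W.h.p.\ all $|\y_\mu|^2\le2N$, and then the exponential has mean $1+O(s)$ over the cap. The term $t\psi$ changes by $O(s)$ per pattern, since $\|Y\|=O(\sqrt P)$. The cap has measure at least $(s/3)^N$. Jensen's inequality on the cap yields
\begin{equation}\label{grid}
\min_{b'\in s\mathbb Z,\ |b'|\le K+1}\ -\frac{\ln Z(b')}{\beta P}\le v_N+tu+O(t^2),
\end{equation}
with a constant independent of $t$ and $N$.

With $\psi=0$, the same argument places the left side w.h.p.\ between $v_N$ and $v_N+O(t^2)$. That side is concentrated and $t$ is arbitrary, so $v_N$ is concentrated. Pass to a subsequence on which $v_N\to v$ in probability and the probability in the hypothesis is bounded below. By (\ref{grid}) and concentration, $f_N(b_N)\le v+tu+O(t^2)$ for large $N$.

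\medskip\noindent\emph{Step 2: two cavity patterns.}
Set aside one pattern of each class. Add to $-\beta H_b$ the field $N^{1/3}\sum_{p\ge1}2^{-p}c_pg_p(\J)$, where the $g_p$ are independent centred Gaussian fields of covariance $(\J\cdot\J')^p$. For bounded $c_p$ this changes $\E\ln Z(b)$ by $O(N^{2/3})$, uniformly in $b$. The fluctuations of $\ln Z$ remain $O(\sqrt N)=o(N^{2/3})$, with or without the two patterns.

Under this condition, Theorem 3.2 of~\cite{Pa} provides $c_p=c_p(N)\in[1,2]$ such that the Gibbs measure $\langle\cdot\rangle$ of the other $P-2$ patterns, at $b_N$, satisfies the Ghirlanda--Guerra identities asymptotically. (The theorem is stated on the cube; its proof only uses that the self-overlap is constant.)

Let $\rho_N$ be the expected empirical law of $(\tau_\mu,\lambda_\mu)$ under the perturbed Gibbs measure of all $P$ patterns. By symmetry within each class,
\begin{equation}\label{cav}
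\rho_N(\varphi\,|\,\tau)=\E\frac{\langle\varphi(\lambda_\tau)W\rangle}{\langle W\rangle},
\qquad W=e^{-\beta U_+(\lambda_+)-\beta U_-(\lambda_-)} .
\end{equation}
Here $\lambda_\pm\mp b_N$ are two independent Gaussian fields of covariance $\J\cdot\J'$, independent of $\langle\cdot\rangle$. Weighting a measure by $e^{-\beta U}$ lowers the mean of $U^2$. Hence $\rho_N(U^2)$ is bounded by its Gaussian value.

Relative entropy is non-negative, and Gaussian integration by parts shows that the perturbation has expected Gibbs mean $O(N^{2/3})$. Therefore $\rho_N(U)\le f_N(b_N)+o(1)$. Also $\rho_N(V)\ge\E v_N\ge v-o(1)$. For each real $r$, Jensen's inequality gives
\[
\rho_N\big(U_\tau(\lambda+\tau r)\big)-\rho_N(U)\ge f_N(b_N+r)-f_N(b_N)-o(1)\ge-o(1).
\]
The laws $\rho_N$ are tight because $\E\|Y\|^2=O(P)$. Take a subsequence along which $b_N\to b$, $\rho_N\to\rho$, and the overlap array of $\langle\cdot\rangle$ converges in law. Then
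\begin{equation}\label{rho}
\rho(\psi)\le u+O(t),\qquad v\le\rho(V)\le v+O(t),
\end{equation}
and $r\mapsto\rho(U_\tau(\lambda+\tau r))$ is minimal at $0$. The profile $(b,\rho)$ has $\alpha\E D^2\le1$. This follows from Lemma~\ref{gordon}(a), since the squared Wasserstein distance is convex and lower semicontinuous.

\medskip\noindent\emph{Step 3: reduction to a diffusion.}
In (\ref{cav}) we have $0<W\le1$, and $-\E\ln\langle W\rangle$ is bounded by Jensen's inequality. So $\Prob(\langle W\rangle<\delta)\to0$ as $\delta\to0$, uniformly in the measure $\langle\cdot\rangle$. This has two consequences. First, $\rho$ has no atoms in $\lambda$. We may thus differentiate at $r=0$ to get
\begin{equation}\label{stat}
\rho(\tau U'_\tau)=0 .
\end{equation}
Second, both brackets in (\ref{cav}) can be replaced by averages over $l$ replicas, with an error that vanishes uniformly as $l\to\infty$. For bounded continuous $\varphi$, the expression (\ref{cav}) is therefore continuous in $b$ and in the law of the overlap array. It is also continuous under locally uniform convergence of potentials lying between $0$ and $V_\tau+1$.

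An overlap array that satisfies the Ghirlanda--Guerra identities is, off the diagonal, a limit in law of the arrays of Ruelle cascades with finitely many levels and overlaps in $[0,1]$. This follows from Panchenko's ultrametricity theorem; see~\cite{Pa2} and~\cite[Chapter 2]{Pa}. Take such a sequence of cascades, indexed by $n$. An independent Gaussian noise for each replica restores the unit diagonal.

Let $V^n_\tau$ be the infimal convolution of $V_\tau$ with $n|x|$ and with $nx^2/2$. It is convex, has a bounded Lipschitz derivative, and tends to $V_\tau$. It also satisfies $0\le V^n_\tau\le V_\tau$ and $|(V_\tau^n)'|\le C(1+V_\tau^n)$. Put $U^n_\tau=V^n_\tau+t\psi$, and let $\rho^n$ be the law (\ref{cav}) for the $n$-th cascade, the potentials $U^n$ and the parameter $b$. Then $\rho^n\to\rho$. As in Step 2, $U^n$ is bounded in $L^2(\rho^n)$, and hence so is $(U^n)'$. Since $\rho$ has no atoms, their means in each class converge to those of $U$ and $U'$ under $\rho$.

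Let $\gamma(q)$ be $\beta$ times the distribution function of the overlap in the cascade. It is a non-decreasing step function, and we put $\chi=\int_0^1\gamma$. The recursion for averages over a cascade~\cite[Theorem 2.9]{Pa} splits over the two independent fields. It gives $\E\ln\langle W\rangle=-\beta F_+(0,b)-\beta F_-(0,-b)$, where
\[
\partial_qF_\tau+\tfrac12F_\tau''=\tfrac12\gamma\,(F_\tau')^2,\qquad F_\tau(1,\cdot)=U^n_\tau .
\]
The function $a_\tau=-F'_\tau$ is bounded and Lipschitz in space. Differentiate the identity with respect to the terminal condition. The linearized equation is the backward equation of the diffusion
\begin{equation}\label{sde}
d\Lambda_q=\gamma(q)\,a_\tau(q,\Lambda_q)\,dq+dB_q,\qquad\Lambda_0=\tau b ,
\end{equation}
so $\rho^n(\cdot\,|\,\tau)$ is the law of $\Lambda_1$. By It\^o's formula $a_\tau(q,\Lambda_q)$ is a martingale. Consequently
\begin{equation}\label{mart}
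a_\tau(q,x)=-\E[(U^n_\tau)'(\Lambda_1)\,|\,\Lambda_q=x],\qquad
\E_\tau D=-\chi\,\rho^n\big((U^n_\tau)'\,|\,\tau\big).
\end{equation}

\medskip\noindent\emph{Step 4: $\chi$ is bounded.}
We use the control representation of Auffinger and Chen~\cite{AuCh}. If $dX=\gamma\xi\,dq+dB$ with $X_0=\tau b$ and $\xi$ adapted and square integrable, It\^o's formula gives
\[
F_\tau(0,\tau b)\le\E\Big[U^n_\tau(X_1)+\tfrac12\int_0^1\gamma\,\xi^2\,dq\Big],
\]
with equality for (\ref{sde}). In particular $\rho^n(U^n\,|\,\tau)\le F_\tau(0,\tau b)$.

Choose $x_\pm$ and $s\in(0,1)$ such that $\E V_\tau(x_\tau+\sqrt s\,g)\le\inf V_\tau+c_0/4$. Take $\xi=0$ up to time $1-s$, and $\xi=(x_\tau-X_{1-s})/\int_{1-s}^1\gamma$ afterwards. Since $\gamma$ is non-decreasing, $\int_{1-s}^1\gamma\ge s\chi$. Thus, if $\chi>0$,
\[
\rho^n(U^n\,|\,\tau)\le\inf V_\tau+\frac{c_0}4+t+\frac{1+(|x_\tau|+K)^2}{2s\chi}.
\]
Compare this with (\ref{frust}) and (\ref{rho}). For $t<c_0/4$ and large $n$ we get $\chi\le\chi_0$, where $\chi_0$ does not depend on $t$ or $n$.

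\medskip\noindent\emph{Step 5: comparison of paths.}
The flow of (\ref{sde}) preserves order, $V^n_\tau$ is convex, and $|t\psi'|\le\sqrt t$. So (\ref{mart}) gives $a_\tau(q,x')\le a_\tau(q,x)+2\sqrt t$ for $x\le x'$. Let $\Lambda$ and $\tilde\Lambda$ solve the same equation, driven by $B$ and by $B+h$, with $h$ absolutely continuous and $h(0)=0$. Their difference $\Delta=\tilde\Lambda-\Lambda$ satisfies
\begin{equation}\label{ode}
\dot\Delta\le\dot h+2\sqrt t\,\gamma\qquad\mbox{whenever }\Delta\ge0 .
\end{equation}
Put $\zeta=2\chi_0\sqrt t$. If $\Delta_1>0$, we integrate (\ref{ode}) from the last zero of $\Delta$, or from $0$ if there is none.

For equal starting points this gives $\Delta_1\le\|\dot h\|_2+\zeta$. Borell's inequality~\cite{Bo} says that enlarging a set of Wiener measure at least $\Phi(x)$ by all $h$ with $\|\dot h\|_2\le r$ gives measure at least $\Phi(x+r)$. Applied to the set $\{\Lambda_1\le T_\tau(z)\}$, it yields
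\begin{equation}\label{mono}
T_\tau(z+r)\le T_\tau(z)+r+\zeta\qquad(r\ge0).
\end{equation}

Suppose now that $V_+=V_-$ and $b\ge0$. The two classes then follow the same equation. Start $\Lambda$ at $-b$ and $\tilde\Lambda$ at $b$, and take $h(q)=-2bq$. Then (\ref{ode}) gives $\Delta_1\le\zeta$. The set $\{\Lambda_1\le T_-(z)\}$ has measure at least $\Phi(z+b)$. By the Cameron--Martin formula and the Neyman--Pearson lemma, its translate by $h$ has measure at least $\Phi(z+b-\|\dot h\|_2)=\Phi(z-b)$. Hence
\begin{equation}\label{cross}
T_+(z)\le T_-(z)+\zeta .
\end{equation}
For $b<0$, exchange the classes.

Finally, if $V_-=(M-\lambda)_+$, then $a_-\le1+\sqrt t$, so that $D_-\le\chi(1+\sqrt t)$. By (\ref{mart}), $\E_-D\ge\chi[\rho(\lambda<M\,|\,-)-\sqrt t\,]-o(1)$ as $n\to\infty$.

\medskip\noindent\emph{Step 6: limits.}
Let $n\to\infty$ and then $t\to0$, along subsequences on which $\chi$, $b$ and the laws converge. The maps $T_\pm$ converge almost everywhere. The means $\E_\tau D$ converge because second moments are bounded: by (\ref{sde}) and (\ref{mart}) in the first limit, and by $\alpha\E D^2\le1$ in the second.

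Now (\ref{mono}) gives (ii), (\ref{stat}) and (\ref{mart}) give (iii), and (\ref{cross}) gives (iv). The last two bounds of Step 5 become $D_-\le\chi$ and $\E_-D\ge\chi\Prob_-(\lambda<M)$, which gives (v). Lower semicontinuity in (\ref{rho}) gives (vi) and $\Prob(\lambda\in I)\le u$. A diagonal sequence gives (i).
\end{proof}

Properties (i)--(iv) are preserved by exchanging the classes, and by the reflection $(b,\lambda)\to(-b,-\lambda)$. A lower bound on $\Prob(\lambda<0)$ deduced from them for $\eps<1/2$ therefore also bounds $\Prob(\lambda>0)$, and applies to the bias $1-\eps$ as well. It is thus a lower bound on the next value of $\bar\eps$.

\section{Results for different convex potentials}
\label{sec.algo}

Unless stated otherwise, asymptotic notation now refers to $\alpha\to\infty$. For $\eps\le1/2$ put
\[
L=\ln\frac{1-\eps}\eps,\qquad d_*=\frac{e^{L/2}}{\sqrt\alpha}.
\]
The \emph{gain} of a profile is $G=\eps-\Prob(\lambda<0)=\eps p_--(1-\eps)p_+$, where $p_-=\Prob_-(\lambda\ge0)$ and $p_+=\Prob_+(\lambda<0)$. If both classes are displaced by $d$ at the hyperplane, the gain is
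\begin{equation}\label{Gamma}
\Gamma(b,d)=\eps\Phi(d-b)-(1-\eps)\Phi(-d-b)
=\eps\int_b^\infty\phi(x-d)\,\big(1-e^{L-2dx}\big)\,dx .
\end{equation}
If a profile satisfies (ii) and $0<p_-<1$, then $\{T_-\ge0\}=[-d,\infty)$ for some $d$, and
\begin{equation}\label{d}
p_-=\Phi(d-b),\qquad D_-\ge d\ \mbox{ on }(-\infty,-d\,].
\end{equation}

\subsubsection*{An arbitrary convex cost function}

We first prove the lower bound on $k_1$. Let $\eps$ range over a compact subset of $(0,1/2)$, and consider a profile satisfying (i)--(iv) with $G>0$.

By (\ref{cheb}), $p_\pm=\Phi(-b)+O(\alpha^{-1/3})$. A positive gain thus forces $\Phi(-b)=O(\alpha^{-1/3})$. So $b>0$ and $0<p_-=o(1)$. Take $d$ as in (\ref{d}). By (iv), $T_+<0$ on $(-\infty,-d)$, and therefore $p_+\ge\Phi(-d-b)$. Hence $G\le\Gamma(b,d)$, and in particular $d>0$.

By (iii), $\E_+D=e^{-L}\E_-D$. Then (i) gives
\[
1/\alpha\ge\eps(\E_-D)^2+(1-\eps)(\E_+D)^2=e^{-L}(\E_-D)^2 ,
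\]
that is, $\E_-D\le d_*$. On the other hand, (\ref{d}) and the Cauchy--Schwarz inequality give $\E_-D\ge d(1-p_-)-\sqrt{p_-/(\alpha\eps)}$. So $d\le(1+o(1))d_*$: patterns at the hyperplane move no further than the bulk of the minority class.

The integrand in (\ref{Gamma}) is positive only for $x>L/(2d)$. We conclude that
\begin{equation}\label{gain1}
G\le\Phi\Big(d-\frac L{2d}\Big)\le\exp\Big[-(1-o(1))\,\frac{\alpha L^2e^{-L}}8\Big],
\end{equation}
uniformly in the potential. By Proposition~\ref{main}, a bound of this form holds w.h.p.\ for the decrease of $\bar\eps$ at any unit with $V_+=V_-$ and $\bar\eps$ in the compact set.

The function $L^2e^{-L}/8$ has its maximum $1/(2e^2)$ at $L=2$. In order to stop, the TLA must take $\bar\eps$ across the interval $|L-2|\le\delta$. By (\ref{crude}) it can enter from above only within $O(\alpha^{-1/3})$ of the upper end. Inside the interval, (\ref{gain1}) applies. As $\delta$ is arbitrary, $\ln k_1(\alpha)\ge(1-o(1))\,\alpha/(2e^2)$.

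\subsubsection*{Clipped Adatron cost function}

For the matching construction we need a case in which the RS solution is exact. The iteration in the next proof is of Bolthausen's type~\cite{Bol}; it is the first stage of the algorithm of~\cite{MZ2}.

\begin{lemma}\label{RS}
Let $V_+=V_-=V$ be admissible and Lipschitz, and let $0<\eps<1$ and $\chi>0$. Let $T(z)=z+D(z)$ minimize $\chi V(\lambda)+(\lambda-z)^2/2$. Suppose that, for some $b$ and $z=\tau b+g$,
\[
\alpha\E D(z)^2=1,\qquad\E[\tau D(z)]=0,\qquad\alpha\E D'(z)^2<1 .
\]
Then the empirical law of the stabilities of any minimizer converges in probability to the law of $T(z)$.
\end{lemma}

\begin{proof}
Start from ${\bf w}^0=(1,\dots,1)\in\R^N$ and ${\bf D}^{-1}=0$, and iterate
\[
{\bf z}^j=b\boldsymbol\tau+\frac{Y{\bf w}^j}{\sqrt N}-{\bf D}^{j-1},\qquad
D^j_\mu=D(z^j_\mu),\qquad
{\bf w}^{j+1}=\frac{Y^T{\bf D}^j}{\sqrt N}-\frac{{\bf w}^j}N\sum_\mu D'(z^j_\mu).
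\]
By state evolution~\cite{BaMo}, $|{\bf w}^j|^2/N\to1$. Moreover the triples $(\tau_\mu,z^j_\mu,z^{j+1}_\mu)$ converge empirically, with second moments, to $(\tau,\tau b+g,\tau b+g')$. Here $g,g'$ are standard Gaussian with correlation $q_j$, where $q_0=0$ and $q_{j+1}=\alpha\E[D(\tau b+g)D(\tau b+g')]$.

Expanding in Hermite polynomials gives $1-q_{j+1}\le\alpha\E D'(z)^2\,(1-q_j)$, so $q_j\to1$. The perceptron $({\bf w}^j/|{\bf w}^j|,b)$ has stabilities asymptotic to $z^j_\mu+D(z^{j-1}_\mu)$. Letting $j\to\infty$ after $N\to\infty$ shows that $v_N\le\E V(T(z))+o_N(1)$ in probability.

Let $Q(z)=\chi V(T(z))+D(z)^2/2$. The last bound reads $\chi v_N+1/(2\alpha)\le\E Q(z)+o_N(1)$. Now take the profile of a minimizer, with parameter $\hat b$ and $\hat z=\tau\hat b+g$. By strong convexity,
\[
\chi V(\lambda)+\tfrac12(\lambda-\hat z)^2\ge Q(\hat z)+\tfrac12(\lambda-T(\hat z))^2 .
\]
Taking means and using Lemma~\ref{gordon}(a), we get
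\[
\E Q(\hat z)-\E Q(z)+\tfrac12\E(\lambda-T(\hat z))^2\le o_N(1).
\]
The function $Q$ is convex and not affine, and $Q'=-D$. So $\E Q(\tau\hat b+g)$ is strictly convex in $\hat b$, with its minimum at $b$. Since $\hat b$ is bounded (Step 1 above), $\hat b\to b$ and $\E(\lambda-T(\hat z))^2\to0$.
\end{proof}

We use the potential
\begin{equation}\label{clip}
V(\lambda)=\int_\lambda^\infty\min\Big\{1,\frac{(\kappa-x)_+}\omega\Big\}\,dx,
\qquad\kappa=\frac{\sqrt\alpha}e+\alpha^{1/3},\qquad\omega=\alpha^{1/4}.
\end{equation}
It is the Adatron potential for $\lambda\ge\kappa-\omega$, continued linearly below. For $\chi=d$ the displacement is $D=dA$, where $A(z)=\min\{1,(\kappa-z)_+/(\omega+d)\}$.

For the first unit $\eps=1/2$, and we take $b=0$. Then $A(z)=1$ except with probability $e^{-c\alpha}$. Lemma~\ref{RS} applies with $d\sim\alpha^{-1/2}$, and the error tends to $\Phi(-d)\le\frac12-\frac1{4\sqrt\alpha}$.

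Now let $\eps_0\le\eps\le\frac12-\frac1{4\sqrt\alpha}$, so that $\alpha^{-1/2}\le d_*\le3\sqrt{\ln\alpha}$. For $0<d\le2d_*$, the condition $\E[\tau D]=0$ reads
\[
\E A(g+b)=e^{-L}\,\E A(g-b).
\]
By monotonicity it has a unique root $b$, which is continuous in $d$. If $b\le\kappa-3\omega$, the left side is at least $\Phi(\omega)>e^{-L}$. If $b\ge\kappa+\omega$, the left side is at most $\Phi(-\omega)$ and the right side is at least $\eps_0/2$. Hence $|b-\kappa|\le3\omega$.

It follows that $A=1$ on the negative class except with probability $e^{-c\alpha}$, and that $\E_+A=e^{-L}(1-O(e^{-c\alpha}))$. On the positive class, integration by parts gives
\[
\E_+A'^2\le\frac{\E_+|A'|}\omega=-\frac{\E_+[gA]}\omega\le\frac{2e^{-L}\ln\alpha}\omega ,
\]
where we split the mean at $|g|=\ln\alpha$. By the Gaussian Poincar\'e inequality, the same quantity bounds the variance of $A$ on this class. Since $\eps+(1-\eps)e^{-2L}=e^{-L}$, we obtain $\E A^2=e^{-L}(1+O(\omega^{-1}\ln\alpha))$.

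By continuity, $\alpha d^2\E A^2=1$ has a root $d=d_*(1+O(\omega^{-1}\ln\alpha))$. At this root $\alpha\E D'^2=O(\omega^{-1}\ln\alpha)<1$, so Lemma~\ref{RS} applies. As $T(z)=z+d$ near $z=-d$, the gain tends to $\Gamma(b,d)$.

Because $Le^{-L/2}\le2/e$, we have $L/(2d)\le\sqrt\alpha/e+O(\alpha^{1/4}\ln\alpha)\le b$. The integrand in (\ref{Gamma}) is therefore non-negative. Keeping only $b+1\le x\le b+2$,
\[
\Gamma(b,d)\ge\eps\,\phi(b+2)\,(1-e^{-2d})\ge\exp\Big[-\frac\alpha{2e^2}-O(\alpha^{5/6})\Big].
\]
The limiting errors thus decrease strictly, and fall below $\eps_0$ within $\exp[\alpha/(2e^2)+O(\alpha^{5/6})]$ units. One more unit suffices, by Lemma~\ref{gordon}(b). This completes the proof of Theorem~\ref{th1}.\qed

\subsubsection*{Class-dependent cost functions}

With $V_+\ne V_-$ property (iv) is lost, and the majority class can be expelled from a half-space. The gain is then governed by the largest such half-space. Montanari, Zhong and Zhou~\cite{MZZ} determined its size. We use the following half of their result: if $b$ is large and $\alpha\Phi(-b)\le(1-\delta)\ln b$, then w.h.p.\ some unit vector $\J$ has $\J\cdot\y_\mu\ge-b$ for all $\mu\le P$. We need the other half in a robust form.

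\begin{lemma}\label{cap}
For each $\delta>0$ there is $c>0$ such that the following holds for all large $b$. If $n/N\to\alpha'$ and $\alpha'\Phi(-b)\ge(1+\delta)\ln b$, then w.h.p.\ every unit vector $\J$ has $\J\cdot\y_\mu\le-b-c/b$ for at least $c\,n\Phi(-b)$ indices $\mu\le n$.
\end{lemma}

\begin{proof}
Put $\ell=n\Phi(-b)\ge N$, and take a small $\eta\le1/32$. Choose an $s$-net of the sphere with $s=\eta^2/b$ and at most $(3/s)^N$ points. For $\J_0$ in the net, the number of indices with $\J_0\cdot\y_\mu\le-b-2\eta/b$ is binomial, with mean between $(1-3\eta)\ell$ and $\ell$. It exceeds $\eta\ell$ except with probability $\exp[-\ell(1-3\eta-\eta\ln(e/\eta))]$.

Keep the first $\lceil\eta\ell\rceil$ of these points. Their components orthogonal to $\J_0$ form a standard Gaussian matrix, whose norm is at most $4\sqrt\ell$ except with probability $e^{-2\ell}$. For $\eta$ small in terms of $\delta$, and $b$ large, a union bound makes both events hold on the whole net.

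Let $|\J-\J_0|\le s$. The orthogonal component contributes more than $\eta/b$ to $\J\cdot\y_\mu$ for at most $16\eta^2\ell$ of the kept points. The others satisfy
\[
\J\cdot\y_\mu\le-(1-s^2/2)(b+2\eta/b)+\eta/b\le-b-\eta/(2b).
\]
So $c=\eta/2$ works.
\end{proof}

\emph{Lower bound on $k_2$.} Fix $0<\delta<1/3$ and let $\alpha^{-1+\delta}\le\eps\le\alpha^{-\delta}$. Consider a profile satisfying (i) and (ii) with $G>0$. Then $p_+\le2\eps$ and $\E_-D^2\le\alpha^{-\delta}$. So (\ref{cheb}) gives $b\to\infty$ and $0<p_-=o(1)$. By (\ref{d}), $D_-\ge d$ on at least half of the negative class, whence $d\le2\alpha^{-\delta/2}$.

If $b>2\sqrt{\ln\alpha}$, then $p_-=\Phi(d-b)\le1/\alpha$. Otherwise $p_-\le(1+o(1))\Phi(-b)$. In that case we must have $\alpha(1-\eps)\Phi(-b)<(1+\delta)\ln b$. If not, Lemma~\ref{cap} and (i) would give $p_+\ge c\,\Phi(-b)$, and $G$ would be negative. In both cases
\[
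G\le\eps p_-\le(1+2\delta)\,\eps\,\frac{\ln\ln\alpha}{2\alpha}.
\]
By (\ref{crude}), $\bar\eps$ can enter the interval $[\alpha^{-1+\delta},\alpha^{-\delta}]$ from above only at a value larger than $\alpha^{-\delta}/2$. To cross it, $\ln\bar\eps$ must fall by $(1-2\delta-o(1))\ln\alpha$. By Proposition~\ref{main},
\[
k_2(\alpha)\ge\frac{1-2\delta-o(1)}{1+2\delta}\ \frac{2\alpha\ln\alpha}{\ln\ln\alpha}.
\]

\emph{Upper bound on $k_2$.} Define $b_1$ by $\Phi(-b_1)=(1-\delta)\ln\ln\alpha/(2\alpha)$, so that $\ln b_1\sim\frac12\ln\ln\alpha$. Fix a large $\alpha$ and take the two hinge potentials
\[
V_-(\lambda)=(M-\lambda)_+,\qquad V_+(\lambda)=M^3\,(1/M-\lambda)_+ .
\]
Until $M$ is fixed below, asymptotic notation refers to $M\to\infty$, uniformly for $\eps_0\le\eps\le2/3$. Condition (\ref{frust}) holds for large $M$. Indeed, a perceptron with $b\le0$ pays on the positive class by (\ref{err}). One with $b\ge0$ has $\E_-\lambda\le\sqrt{2/(\alpha\eps)}$, and pays on the negative class.

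By~\cite{MZZ}, w.h.p.\ some unit vector $\J$, chosen from the positive patterns alone, has $\J\cdot\y_\mu\ge-b_1$ on all of them. With $b=b_1+1/M$ these patterns cost nothing, and the negative ones have Gaussian stabilities. Hence $v_N\le\eps(M+b_1+o(1))$ w.h.p. For any profile given by Proposition~\ref{main}, property (vi) then implies
\[
\Prob_+(\lambda\le0)=O(1/M),\qquad\E_-\lambda\ge-b_1-o(1).
\]
The first bound and (\ref{err}) give $b>0$. Then $\Prob_-(\lambda\ge M)=O(M^{-2})$ by (i), and (v) gives $\sup D_--\E_-D=o(1)$. Thus $D_-$ is constant up to $o(1)$ in $L^1$, and $\Prob_-(\lambda>0)\ge\Phi(-b_1)-o(1)$. Altogether,
\[
\Prob(\lambda>0)\ge1-\eps+\eps\,\Phi(-b_1)-o(1).
\]
Fix $M$ large, and apply the proposition with $I=(0,\infty)$. W.h.p.\ each unit multiplies the error by at most $1-(1-\delta)\Phi(-b_1)$, until the error is below $\eps_0$. Lemma~\ref{gordon}(b) supplies the last unit. Therefore
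\[
k_2(\alpha)\le\frac{\ln(1/\eps_0)}{(1-\delta)\Phi(-b_1)}+2
\sim\frac1{(1-\delta)^2}\,\frac{2\alpha\ln\alpha}{\ln\ln\alpha}\qquad(\alpha\to\infty).
\]
Letting $\delta\to0$ in the two bounds proves Theorem~\ref{th2}.\qed

\section{Conclusion}
\label{sec.concl}

For uncorrelated targets, the logarithmic capacity found in~\cite{BuGo2} for the Adatron cannot be improved beyond its constant by any admissible potential common to both classes. The best constant is $2e^2$. It is set by a bottleneck at the training error $1/(1+e^2)\simeq0.119$, and it is reached by the potential (\ref{clip}), whose stability need not be adapted to the successive biases. Giving each class its own admissible potential removes the exponential bottleneck. Even then the capacity per hidden unit tends to zero, so the linear capacity predicted for error counting is out of reach.

Two questions remain. We have not proved anything about hidden units that share their inputs. Buhot and Gordon~\cite{BuGo} expect the resulting correlations to increase the number of units, but no such comparison is established here. Also, the theorems concern exact minimizers, and we do not know whether the capacity of Theorem~\ref{th2} can be reached with these potentials in polynomial time.

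\end{document}
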